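# EXACTLY PARALLEL MEMORIES ARE STACKS OF MÖBIUS HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Möbius write of a recurrent matrix memory is nonlinear in the stored content, yet its recurrence can be evaluated exactly in parallel. We ask which other writes have this property. We keep the decay and erase gates of the delta rule and allow any rational write that becomes additive when it is weak. Only two cases occur. Either the memory is a stack of Möbius heads after a change of value basis, and $T$ tokens take depth $O(\log T)$, or every exact arithmetic circuit has depth $\Omega(T)$, whatever its size. The lower bound is unconditional and holds for almost all controls. In particular, the three operations inside the Möbius write cannot be separated or reweighted without making the recurrence sequential. When scalar decay is the only gate, the parallel nonlinear heads are classified by Cartan's list of bounded symmetric domains.

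## 1 INTRODUCTION

A matrix memory is practical to train when a long run of updates can be evaluated without visiting the tokens one at a time. Affine updates allow this (Katharopoulos et al., 2020; Yang et al., 2024). Anonymous (2026) obtains an exact chunkwise algorithm for a nonlinear write, a Möbius transformation of the spectral ball. That paper divides the nonlinearity into three operations, and its interventions on frozen networks attribute most of the effect on board tracking to one of them. A natural next experiment would train with that operation alone. We ask whether exact parallel evaluation survives this change, and more generally which maps can take the place of the Möbius write.

For a scalar state the answer is classical. Degrees multiply under composition, so a rational update of degree above one needs linear depth (Kung, 1976). For matrix states this argument fails. The Möbius write has degree two, but its compositions have bounded degree. Triangular maps and integrable maps can also have slowly growing degree (Bellon & Viallet, 1999). The degree of one write therefore does not settle the question.

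We classify the gated memories whose writes are rational in the state. Such a memory either is a stack of Möbius heads, each controlled by the earlier ones, or needs depth linear in the sequence length (Proposition 2). Among low-rank writes with no preferred value basis, the only parallel nonlinear ones are Möbius maps of the whole state (Proposition 3). Among all weightings of the three operations, only the full write and its affine tangent are parallel (Proposition 4). Two extensions treat memories with a single scalar gate and writes that are not assumed rational (Propositions 5 and 6).

The gates make the classification possible. An exact algorithm is an algebraic identity, so its degree bound extends to gate values that magnify the state. Magnification extracts the Jacobians of the writes. These Jacobians either force a Möbius formula or supply enough linear maps to reduce one write to a quadratic map whose degree doubles at each step.

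## 2 A STUDY OF ONE SEPARATED OPERATION

Let $S_t\in\mathbb R^{V\times K}$ and $n=VK$. A *token* applies a gate and then a write with control $c_t$:

$$S_t=F_{c_t}(S_{t-1}A_t),\qquad A_t=D_t(I-e_te_t^\top). \tag{1}$$

Here $D_t$ is diagonal, $0\prec D_t\preceq I$ and $\|e_t\|^2\le2$. Controls and gates do not depend on the state.

**Weighting the three operations.** Scale the state so that the curvature is one. A write has a unit value $u$, a unit key $k$ and a strength $\tau\in(-1,1)$, with $h=\sqrt{1-\tau^2}$. In orthonormal bases that begin with $u$ and $k$, define

$$X=\begin{pmatrix}x&r^\top\\ p&Z\end{pmatrix},\qquad
F^\alpha(X)=\begin{pmatrix}\tau+h^2x(1-\alpha_1w)&h(1-\alpha_2w)r^\top\\[2pt] h(1-\alpha_2w)p&Z-\alpha_3\dfrac{\tau\,pr^\top}{1+\tau x}\end{pmatrix},\qquad w=\frac{\tau x}{1+\tau x}. \tag{2}$$

The weights $\alpha=(1,1,1)$ give the write of Anonymous (2026), and $(0,0,0)$ gives its tangent. In the notation of that paper, $(0,0,1)$ keeps only the remainder component $\Delta^\perp$, and $(1,1,0)$ keeps only $\Delta^\parallel$.

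**Exact evaluation.** A circuit takes the entries of the incoming state $S_0$ and uses constants and the binary operations $+,-,\times,\div$. It is *exact* if it returns $S_T$ on a nonempty open set of incoming states. In our lower bounds its size is unlimited, and its wiring and constants may depend on the entire control sequence. Finite branching on signs, such as pivoting, does not help, because some branch is followed on an open set.

The *degree* of a rational map is the least $d$ for which it equals $N/q$, with a polynomial vector $N$ and a scalar polynomial $q$ of degree at most $d$. A value computed at depth $\ell$ has degree at most $2^\ell$. Hence

$$\text{depth}\ \ge\ \log_2\deg(S_0\mapsto S_T)-\log_2n. \tag{3}$$

For the full Möbius write, Cramer's rule bounds this degree by $K$ at every length.

**Proposition 1** (One operation alone). *Let $V,K\ge2$, $\alpha=(0,0,1)$, $0<\tau<1$ and $A_t=I$. Let $(u,k)$ alternate between the first and second pairs of coordinate axes. Then one entry of $S_T$ has degree at least the Fibonacci number $\mathrm{Fib}_{T+1}$. Every exact circuit has depth at least $0.69\,(T-1)$.*

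Each vanishing denominator creates a pole that later writes fail to cancel (Appendix A.1). Removing two of the three nonlinear operations thus makes the recurrence sequential.

## 3 WHICH WRITES RUN IN PARALLEL

**Admissible writes.** We now allow any family $F_c$ in (1) with three properties.

- **(W1)** The controls form a connected real-analytic manifold $\mathcal C$. The map $(c,X)\mapsto F_c(X)$ is real-analytic on $\mathcal C\times\mathcal B$, where $\mathcal B$ is an open spectral ball about zero, possibly of infinite radius.
- **(W2)** For each $B$ in some spanning set of the state space, an analytic curve of controls satisfies $F_{c(\epsilon)}(X)=X+\epsilon B+O(\epsilon^2+\|X\|^2)$.
- **(W3)** We have $F_c=N_c/q_c$, where $N_c$ and $q_c\not\equiv0$ are polynomials of bounded degree with coefficients analytic in $c$.

Condition (W2) says that a weak write into a nearly empty memory adds an association. Every family (2) is admissible, with $B=uk^\top$. A write or token is *regular* if its Jacobian determinant is not identically zero. By (W1) and (W2), almost every token is regular.

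**Stacks.** The *Möbius map* of an invertible block matrix $M$ is

$$X\longmapsto(M_{11}X+M_{12})(M_{21}X+M_{22})^{-1}. \tag{4}$$

The writes form a *stack of Möbius heads* if the following holds after one complex change of value basis. The rows split into groups $X_1,\dots,X_m$. Group $i$ has $a_ib_i$ rows and is viewed as an $a_i\times b_iK$ matrix by laying $b_i$ rows end to end. Every regular write updates $X_i$ by (4), where $M$ depends on the control, is polynomial in $X_1,\dots,X_{i-1}$, and is generically invertible.

For $a_i=1$, the maps (4) are exactly the invertible maps of degree one on the flattened group. Arbitrary affine layers are therefore included. The memory of Anonymous (2026) is one head with $a=V$ and $b=1$.

**Proposition 2** (Dichotomy). *Let $K\ge3$ and let the writes satisfy (W1)–(W3). Exactly one of the following holds.*

*(a) The writes form a stack of Möbius heads. For any $T$ regular tokens, an exact circuit of size $O(T)$ and depth $O(\log T)$ returns all of $S_1,\dots,S_T$. Each of its constants depends on at most one token.*

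*(b) For every $T$ and almost every sequence of controls and gates, $\deg(S_0\mapsto S_T)\ge2^{T/(540n^3)}$. Every exact circuit has depth at least $T/(540n^3)-\log_2n$.*

The constants in (a) depend on the family. The proof has three steps (Appendices A and B). First, translations and the group generated by all token Jacobians can be added to the tokens at a bounded cost in degree growth. Second, the erase gates force each irreducible block of this group to be two-sided, $H\mapsto PHQ$ after reshaping, or to be the full linear group. Third, a map with two-sided Jacobians is always Möbius. On a block with the full linear group, any other nonlinear map degenerates to a Hénon map.

**Matrix kernels and Newton steps.** Suppose an algorithm stores $s$ numbers and performs matrix products, inversions and LU factorizations in rounds. Each new number is a ratio of polynomials of degree at most $s$ in the old ones, so a round multiplies the degree by at most $s^2$. Case (b) therefore needs $\Omega(T/\log s)$ rounds. A parallel Newton iteration has depth $O(\log T)$, so exact termination from a fixed initial guess needs $\Omega(T/\log T)$ iterations.

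## 4 RIGIDITY OF THE MÖBIUS WRITE

Call a family *value-symmetric* if $X\mapsto OF_c(O^\top X)$ is again a write for every control $c$ and every orthogonal $O$.

**Proposition 3** (Symmetric writes). *Let $V,K\ge3$. An admissible value-symmetric family is in case (a) if and only if its regular writes are all Möbius maps of the whole $V\times K$ state, or all have degree one. If also $F_c(X)-X$ always has rank below $\min(V,K)$, the writes in the second alternative are affine.*

The rank condition holds for any correction built from fewer than $\min(V,K)$ outer products. It does not restrict how the factors of those products depend on the state.

**Proposition 4** (Inseparable operations). *Let $V,K\ge3$. The family (2) is in case (a) exactly when $\alpha=(0,0,0)$ or $\alpha=(1,1,1)$. For every other $\alpha\in\mathbb R^3$, almost every token sequence needs depth at least $\gamma T-\log_2n$, where $\gamma>0$ is an absolute constant.*

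**A path between the two writes.** Multiplying the whole remainder by $1/2$ already gives a sequential recurrence. A parallel interpolation exists if the denominator changes as well. With $L=I-(1-h)uu^\top$ and $R=I-(1-h)kk^\top$, the map

$$X\longmapsto\tau uk^\top+LX(I+\mu\tau ku^\top X)^{-1}R$$

is Möbius for every $\mu$. It is the tangent at $\mu=0$ and the full write at $\mu=1$.

**Two parallel parts can be sequential together.** An independent decay for every state entry is affine, and so it is parallel. Combining it with the Möbius write gives case (b) when $V\ge2$ and $K\ge3$. Appendix C proves this claim and both propositions.

## 5 FEWER GATES AND MORE GENERAL WRITES

**One scalar gate.** Let the state be a vector in $\mathbb R^n$, with tokens $x\mapsto F_c(\rho x)$ and $0<\rho\le1$. Without the erase gates, further heads become possible. We describe them by the vector fields they preserve. Write $f'$ for the Jacobian and $f^*\xi=(f')^{-1}(\xi\circ f)$ for the pullback of a field.

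**Proposition 5** (Scalar decay). *Under (W1)–(W3), the dichotomy of Proposition 2 holds with the following structure in case (a). In suitable complex linear coordinates, all regular writes are block triangular. For generic earlier blocks, their action on block $i$ preserves a fixed Lie algebra $\mathfrak L_i$ of vector fields. This is either the affine algebra or the algebra of holomorphic fields of an irreducible compact Hermitian symmetric space in its standard chart.*

These spaces are the compact duals of Cartan's bounded symmetric domains. The domains are the rectangular, symmetric and skew matrix balls, the Lie balls, and two exceptional domains of dimensions 16 and 27. Boundedness was not assumed. The list arises from exact parallel evaluation alone.

**Analytic writes.** A parallel scan represents each chunk by a summary of fixed size. For such algorithms, rationality need not be assumed.

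**Proposition 6** (Scans force rationality). *Consider (1) with $K\ge3$. Let the writes satisfy (W1) and (W2), map $\mathcal B$ into itself, and have invertible Jacobians there. Suppose that, for one $s$ and every $T$, the map $S_0\mapsto S_T$ is determined by $s$ continuous real functions of the controls and gates. Then the writes are rational and form a stack of Möbius heads.*

For example, the entrywise write $\tanh(X+uk^\top)$ has no such summary. Appendix D proves both propositions.

## 6 RELATED WORK

Riccati state space models and Kalman-type layers scan linear-fractional updates (Farsang et al., 2026; Bui et al., 2026), and Anonymous (2026) solves a matrix version chunkwise. These results show that particular updates are parallel. Proposition 2 supplies the converse, which Kung (1976) proved for scalar states with the degree bound used in (3). Merrill et al. (2026) construct nonlinear RNNs that resist parallel evaluation unless complexity classes collapse. Their bounds concern Boolean circuits and selected weights, whereas ours concern exact arithmetic, need no conjecture, and cover every admissible family outside an explicit list. Newton methods evaluate general recurrences to a tolerance (Lim et al., 2024; Gonzalez et al., 2024). In continuous time, Krener (1977) and Shnider & Winternitz (1984) decompose and classify systems with a finite-dimensional Lie algebra, an assumption Proposition 2 does not make.

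Several ingredients come from other fields. The growth rate of the degree is studied as algebraic entropy (Bellon & Viallet, 1999), and Halburd (2017) computes it by counting poles. Degeneration to a shear is familiar for polynomial automorphisms (Edo, 2018). The associative algebra in Lemma 3 is a standard device for root-graded Lie algebras (Berman & Moody, 1992). Lemma 4 belongs to the classical theory of Cartan (1909) and Kobayashi & Nagano (1964), and formula (5) goes back to Koecher (1969). The contribution here is the reduction from gated recurrences to this geometry and the resulting dichotomy.

## 7 DISCUSSION

**What does exactness leave open?** The lower bounds do not apply to evaluation within a tolerance. A strongly contracting write in case (b) may still be approximated in a few iterations. Training a separated operation requires such an approximation or a sequential kernel.

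**How large is the linear rate?** The general constant $1/(540n^3)$ says little at practical chunk lengths. Propositions 1 and 4 have rates independent of the dimension. We do not know whether every family in case (b) has such a rate.

**Where can new exact memories come from?** Under our assumptions, a designer can choose the shapes of the heads, their matrices $M$, and the dependence of later heads on earlier ones. Any other exactly parallel rational nonlinearity must give up the gates, the additive weak write, or the connected analytic controls.

## REFERENCES

Anonymous. Learning to remember with Möbius updates. Submitted to ICLR 2027, 2026.

M. P. Bellon and C.-M. Viallet. Algebraic entropy. *Communications in Mathematical Physics*, 204, 1999.

S. Berman and R. V. Moody. Lie algebras graded by finite root systems and the intersection matrix algebras of Slodowy. *Inventiones Mathematicae*, 108, 1992.

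N. Bui, T. Huang, and R. Ying. Kalman Delta Networks: Uncertainty-aware associative memory. arXiv:2609.07816, 2026.

É. Cartan. Les groupes de transformations continus, infinis, simples. *Annales scientifiques de l'École Normale Supérieure*, 26, 1909.

E. Edo. Closed subgroups of the polynomial automorphism group containing the affine subgroup. *Transformation Groups*, 23, 2018.

M. Farsang, R. Hasani, D. Rus, and R. Grosu. Riccati state space models: Non-iterative parallelization for nonlinear sequence modeling. arXiv:2609.35441, 2026.

B. Fu and J.-M. Hwang. Classification of non-degenerate projective varieties with non-zero prolongation and application to target rigidity. *Inventiones Mathematicae*, 189, 2012.

X. Gonzalez, A. Warrington, J. T. H. Smith, and S. W. Linderman. Towards scalable and stable parallelization of nonlinear RNNs. *NeurIPS*, 2024.

R. G. Halburd. Elementary exact calculations of degree growth and entropy for discrete equations. *Proceedings of the Royal Society A*, 473, 2017.

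A. Katharopoulos, A. Vyas, N. Pappas, and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. *ICML*, 2020.

S. Kobayashi and T. Nagano. On filtered Lie algebras and geometric structures I. *Journal of Mathematics and Mechanics*, 13, 1964.

M. Koecher. Gruppen und Lie-Algebren von rationalen Funktionen. *Mathematische Zeitschrift*, 109, 1969.

A. J. Krener. A decomposition theory for differentiable systems. *SIAM Journal on Control and Optimization*, 15, 1977.

H. T. Kung. New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *Journal of the ACM*, 23, 1976.

R. E. Ladner and M. J. Fischer. Parallel prefix computation. *Journal of the ACM*, 27, 1980.

Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. *ICLR*, 2024.

W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

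B. Shiffman. Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *L'Enseignement Mathématique*, 41, 1995.

S. Shnider and P. Winternitz. Classification of systems of nonlinear ordinary differential equations with superposition principles. *Journal of Mathematical Physics*, 25, 1984.

S. Yang, B. Wang, Y. Zhang, Y. Shen, and Y. Kim. Parallelizing linear transformers with the delta rule over sequence length. *NeurIPS*, 2024.

# A Degree growth

## A.1 Proof of Proposition 1

Take $S_0$ zero outside its leading corner $\left(\begin{smallmatrix}(s-1)/\tau&1\\1&\tau\end{smallmatrix}\right)$, where $s$ is a variable. Let $x_t$ be the written entry just before write $t$, and put $y_t=1+\tau x_t$. Each write multiplies both off-diagonal entries by $h$. Formula (2) gives

$$y_{t+1}=2\tau^2+h^2y_{t-1}-\frac{\tau^2h^{2t-2}}{y_t},\qquad y_0=1,\quad y_1=s.$$

We claim that at every pole of $y_t$ on the Riemann sphere, $y_{t-1}$ is finite and nonnegative, so that $y_{t+1}$ is finite and positive. This holds for $t=1$. For $t\ge2$, a pole of $y_t$ is a zero of $y_{t-1}$ or a pole of $y_{t-2}$. In the second case $y_{t-1}$ is positive by induction, which proves the claim.

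The poles of $y_{t-1}$ are therefore disjoint from the zeros of $y_t$. Counting poles with multiplicity gives $\deg y_{t+1}=\deg y_{t-1}+\deg y_t$, so $\deg y_t=\mathrm{Fib}_t$. The function $y_{T+1}$ is an affine function of one entry of $S_T$, restricted to a line, and restriction does not raise the degree. Finally, $\mathrm{Fib}_{T+1}\ge((1+\sqrt5)/2)^{T-1}\ge2^{0.69(T-1)}$. □

## A.2 Enlarging a family

From here on, rational maps act on $\mathbb C^n$ and have Jacobian determinant not identically zero. For a family of bounded degree, let $d_T$ be the largest degree of a composition of at most $T$ members. Since $d_{s+t}\le d_sd_t$, the *rate* $\lambda=\lim d_T^{1/T}$ exists and satisfies $d_T\ge\lambda^T$.

**Testing the degree.** A map $\tilde N/\tilde q$ has degree at most $d$ exactly when the linear system $q\tilde N=\tilde qN$ has a nonzero solution $(N,q)$ of degree at most $d$. This is the vanishing of certain minors in the coefficients of $\tilde N$ and $\tilde q$. Substituting homogenized formulas into one another represents a composition by coefficients polynomial in those of its factors. The denominator is not identically zero because each factor has Zariski dense image. Thus a degree bound on a composition is a Zariski closed condition on each invertible linear factor. Under (W3), it is also an analytic condition on the controls of regular tokens.

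**Limits.** Write $\Phi_j\to\Phi$ if, on compact subsets of some dense open set, the $\Phi_j$ are eventually holomorphic and converge uniformly to $\Phi$. Such limits commute with composition, because each of our maps is open on a dense open set. They do not raise the degree. Indeed, if $\Phi_j=N_j/q_j$ has degree at most $d$, normalize the coefficients of $(N_j,q_j)$ to unit length and take a convergent subsequence. Its nonzero limit satisfies $q\Phi=N$, which forces $q\not\equiv0$.

**Lemma 1.** *Adjoining all compositions of at most $\ell$ members raises the rate to at most $\lambda^\ell$. The rate is unchanged by adjoining limits of members, or the Zariski closure in $GL_n(\mathbb C)$ of a set of linear members.*

*Proof.* The first claim follows from the definition, and the second from the properties of limits. For the third, apply the degree test to one linear factor at a time. □

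## A.3 The Jacobian group

Let $d_T$ and $\lambda$ now refer to the regular tokens. Let $G\subset GL_n(\mathbb C)$ be the smallest algebraic group containing their invertible Jacobians at points of $\mathcal B$.

**Lemma 2.** *The group $G$ is connected and contains the scalars. The tokens, all translations and $G$ together have rate at most $\lambda^{45n^3}$. Under (W3), almost every sequence of exactly $T$ tokens has degree $d_T$.*

*Proof.* A token preceded by a scalar in $(0,1]$ is again a token, and this interval is Zariski dense in $\mathbb C^\times$. By the degree test, inserting nonzero complex scalars among $T$ tokens does not increase their largest degree. We may thus adjoin all scalars at rate $\lambda$.

By (W2), $\epsilon^{-1}F_{c(0)}(\epsilon X)\to X$. The largest degree of exactly $T$ tokens is therefore nondecreasing in $T$ and equals $d_T$. Some minor in the test for degree $d_T-1$ is then a nonzero analytic function of the controls and gates. It is nonzero almost everywhere, which proves the last claim.

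Next, (W1) and (W2) give $\epsilon^{-1}F_{c(\epsilon)}(\epsilon X)\to X+B$. Adjoining these translations raises the rate to at most $\lambda^3$. Conjugating them by scalars and composing $n$ of the results gives every translation, at rate at most $\lambda^{9n}$. For a token $\Phi$, the fivefold compositions

$$H\longmapsto\epsilon^{-1}\big(\Phi(X+\epsilon H)-\Phi(X)\big)$$

tend to $\Phi'(X)$. So we may adjoin all invertible Jacobians, and their Zariski closure $Y$, at rate at most $\lambda^{45n}$.

The variety $Y$ is irreducible, because it is parametrized analytically by a connected manifold, on which analytic functions form an integral domain. It contains the scalars by (W2). The Zariski closures of $Y,Y^2,\dots$ form an increasing chain of irreducible varieties, which is stationary from index $n^2$ on. Its last member is a closed subsemigroup of $GL_n(\mathbb C)$, hence a group, and so equals $G$. Lemma 1 gives the stated rate. □

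# B Proof of the dichotomy

## B.1 Layers

Choose coordinates in which $G$ is block lower triangular with irreducible diagonal blocks, and call these blocks *layers*. By analytic continuation, every invertible token Jacobian at a complex point lies in $G$. Block $i$ of a token therefore depends only on $X_1,\dots,X_i$.

For a layer $U$, let $G_U$ be the connected algebraic group induced on it, with Lie algebra $\mathfrak g$. Choose a token and a point where it is holomorphic with invertible Jacobian. Freezing the earlier blocks there gives a *fibre map* $f$ of $U$, whose Jacobians near that point lie in $G_U$.

For recurrence (1), condition (W2) puts each invertible gate $H\mapsto HA$ in $G$. The group generated by these gates has every symmetric matrix in its Lie algebra, so it is $GL_K$. Every $G$-invariant subspace thus has the form $W\otimes\mathbb C^K$. We may take the layers to be groups of rows, $U=\mathbb C^v\otimes\mathbb C^K$.

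**Lemma 3.** *Let $K\ge3$. Then either $G_U=GL(U)$, or $\mathbb C^v=\mathbb C^a\otimes\mathbb C^b$ with $a\ge2$ and every element of $G_U$ acts on $\mathbb C^{a\times bK}$ as $H\mapsto PHQ$.*

*Proof.* Write $\mathbb M_v$ for the complex $v\times v$ matrices. The algebra $\mathfrak g\subset\mathbb M_v\otimes\mathbb M_K$ contains $I\otimes\mathbb M_K$. Splitting it under the adjoint action of $\mathfrak{sl}_K$ gives

$$\mathfrak g=(\mathfrak h\otimes I)\oplus(\mathcal A\otimes\mathfrak{sl}_K),\qquad I\in\mathcal A,\quad[\mathfrak h,\mathcal A]\subset\mathcal A.$$

For matrix units, $[y\otimes e_{12},z\otimes e_{23}]=yz\otimes e_{13}$. Hence $\mathcal A$ is an associative algebra. By irreducibility, $\mathfrak h$ and $\mathcal A$ have no common nonzero proper invariant subspace.

Conjugation by $\exp(ty)$, for $y\in\mathfrak h$, is an automorphism of $\mathcal A$ and preserves its radical $\mathcal N$. The proper subspace $\mathcal N\mathbb C^v$ is then invariant, so $\mathcal N=0$. By continuity in $t$, these automorphisms fix the finitely many central idempotents. Their images are invariant, so $\mathcal A$ is simple.

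Thus $\mathbb C^v=\mathbb C^a\otimes\mathbb C^b$ and $\mathcal A=I\otimes\mathbb M_b$. Derivations of $\mathbb M_b$ are inner, so $\mathfrak h\subset\mathbb M_a\otimes I+I\otimes\mathbb M_b$. It follows that $\mathfrak g\subset\mathbb M_a\otimes I+I\otimes\mathbb M_{bK}$. Connectedness settles the case $a\ge2$. If $a=1$, then $\mathfrak g$ contains the scalars and $\mathbb M_v\otimes\mathfrak{sl}_K$, which generate $\mathfrak{gl}(U)$. □

## B.2 Two-sided layers

Let $E(X)=X$ denote the Euler vector field.

**Lemma 4.** *Let $a\ge2$ and $b\ge3$. A local biholomorphism $f$ of $\mathbb C^{a\times b}$ whose Jacobians all have the form $H\mapsto PHQ$ is a Möbius map.*

*Proof.* First consider a holomorphic field $\xi$ on a polydisc whose Jacobians have the form $H\mapsto PH+HQ$. Then

$$\partial_{kl}\xi_{ij}=P_{ik}\delta_{jl}+\delta_{ik}Q_{lj},$$

so $\xi_{ij}$ depends only on row $i$ and column $j$. For $k\ne i$, we have $P_{ik}=\partial_{kj}\xi_{ij}$ for every $j$, so $P_{ik}$ depends only on row $i$. Likewise, for $l\ne j$, $Q_{lj}$ depends only on column $j$.

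Equality of mixed partials gives $\partial_{il}P_{ik}=\partial_{kj}Q_{lj}$ whenever $i\ne k$ and $j\ne l$. The common value $C_{lk}$ is independent of $i$ and $j$. It depends only on column $j$ for each of at least two choices of $j$, so it is constant. Subtracting $XCX$ from $\xi$ makes the off-diagonal entries of $P$ and $Q$ constant, and subtracting a linear field removes them. Each $\xi_{ij}$ now depends only on $X_{ij}$. The identity $\xi_{ij}'+\xi_{kl}'=\xi_{il}'+\xi_{kj}'$ then makes all these derivatives constant. Thus the original $\xi$ is an affine field plus $XCX$.

The flows of such fields have two-sided Jacobians, and so do their conjugates by $f$. Hence $f^*E$ is again such a field. Normalize by affine Möbius maps so that $f=X+f_2(X)+O(\|X\|^3)$ with $f_2$ quadratic. Then $f^*E=X-f_2(X)+O(\|X\|^3)$, so $f_2=-XCX$ for some $C$. Composing with the Möbius map $X(I-CX)^{-1}$ reduces us to $f_2=0$. Since $f^*E$ has no terms above degree two, it now equals $E$. This says $f'(X)X=f(X)$, so $f$ is linear and is the identity. □

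## B.3 Extracting a Hénon map

Normalize a fibre map at its base point $x_0$:

$$\psi(x)=f'(x_0)^{-1}\big(f(x_0+x)-f(x_0)\big)=x+\psi_2(x)+O(\|x\|^3).$$

**Lemma 5.** *The family $\{\psi\}\cup G_U$ has rate at most $\lambda^{180n^3}$. Suppose $U$ has a basis $v_1,v_2,\dots$ with $v_2=\psi_2(v_1)$ in which $G_U$ contains*

$$\Lambda_\epsilon=\operatorname{diag}(\epsilon^2,\epsilon^4,\epsilon^3,\dots,\epsilon^3)\quad(\epsilon\ne0),\qquad J(x_1,x_2,x_3,\dots)=(x_2,-x_1,x_3,\dots).$$

*Then $\lambda^{540n^3}\ge2$.*

*Proof.* Normalize the whole token in the same way to obtain $\Psi$. This is a composition of four maps from Lemma 2, so $\{\Psi\}\cup G$ has rate at most $\lambda^{180n^3}$. All its compositions are block triangular, are holomorphic at zero, and fix zero. Setting the other input blocks to zero and keeping the output block $U$ therefore respects composition. It does not raise the degree, since the reduced denominator is nonzero at zero. This proves the first claim.

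On compact sets, $\psi(\Lambda_\epsilon x)=\Lambda_\epsilon x+\epsilon^4x_1^2v_2+O(\epsilon^5)$. The threefold compositions $(J\Lambda_\epsilon^{-1})\circ\psi\circ\Lambda_\epsilon$ thus tend to

$$(x_1,x_2,x_3,\dots)\longmapsto(x_2+x_1^2,\,-x_1,\,x_3,\dots).$$

The $T$th iterate of this map has degree $2^T$. Lemma 1 finishes the proof. □

## B.4 Proof of Proposition 2

If $\lambda^{540n^3}\ge2$, then Lemma 2, the bound $d_T\ge\lambda^T$ and (3) give case (b). Suppose instead that $\lambda^{540n^3}<2$. We show that the layers of B.1 form a stack.

**Every fibre map is Möbius.** On two-sided layers this is Lemma 4. Let $G_U=GL(U)$. Lemma 5 forces $\psi_2(v)\in\mathbb Cv$ for every $v$ and every base point. The image of a complex line then has acceleration parallel to its velocity, so $f$ locally sends lines into lines. A local biholomorphism in dimension at least two with this property is projective, by the local fundamental theorem of projective geometry (Shiffman, 1995). So $f$ has degree one, and it is a Möbius map with $a=1$.

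**The coefficients are polynomial.** Clear denominators in

$$F_c(X)_i\,(M_{21}X_i+M_{22})=M_{11}X_i+M_{12}$$

and compare coefficients of $X_i$. This gives a linear system for $M$ of bounded size, whose entries are polynomials of bounded degree in the earlier blocks. For generic earlier blocks it has an invertible solution $M$. For any other solution $\tilde M$, the matrix $M^{-1}\tilde M$ preserves the column space of $\binom{X_i}{I}$ for generic $X_i$, so it is scalar. Cramer's rule now gives a generically invertible polynomial solution of bounded degree. The writes form a stack.

**Stacks are parallel.** In any stack, the preceding paragraph lets us choose $M$ of bounded degree. An invertible gate acts on a head as the Möbius map of $\operatorname{diag}(I,I_b\otimes A^{-1})$, and Möbius maps compose by multiplying their matrices.

Suppose the earlier heads are known at all times. Evaluate the $T$ token matrices of head $i$ in constant depth. Form their prefix products in size $O(T)$ and depth $O(\log T)$ (Ladner & Fischer, 1980), and apply each product to the incoming state by (4). Regularity ensures that no denominator vanishes identically. There are at most $V$ heads, and complex arithmetic costs a constant factor. This proves (a), which is incompatible with (b) for large $T$. □

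# C Rigidity details

**Proof of Proposition 3.** Each alternative is a stack with one head. Conversely, case (a) gives $\lambda=1$ by (3). Enlarge the family to the writes $OF_c$ with $O\in SO(V)$. It remains admissible and value-symmetric. Its rate is still one, because symmetry moves every rotation to the end of a composition.

The new group $G$ contains $SO(V)\otimes GL_K$, which is irreducible, so there is one layer. Since $O(V)$ normalizes $G$, it preserves the algebra $\mathcal A$ of Lemma 3. Under $O(V)$, the space $\mathbb M_V$ splits into three inequivalent irreducible parts: scalars, skew matrices and traceless symmetric matrices. Either of the last two generates $\mathbb M_V$ as an algebra. Hence $b=1$ or $b=V$, and B.4 gives the two alternatives.

If a write of degree one has a nonconstant denominator, then $t^{-1}(F_c(tX)-tX)\to-X$ as $t\to\infty$ for generic $X$. This contradicts the rank condition, which is algebraic and so extends beyond $\mathcal B$. □

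**Proof of Proposition 4.** The two stated weightings give Möbius maps. Suppose some $\alpha\ne0$ is in case (a), and take $\tau\ne0$. The reduced denominator of (2) is $1+\tau x$ and its numerator contains $xZ$, so its degree exceeds one. By Proposition 3, $F^\alpha$ is Möbius.

A Möbius map $F$ that is holomorphic at zero satisfies

$$F(X)-F(0)=(M_{11}-F(0)M_{21})\,X\,(M_{21}X+M_{22})^{-1}$$

near zero. Take a small rank-one $X$ with $x,p,r\ne0$, so that $Z=pr^\top/x$. The difference has rank at most one, and (2) gives

$$(1-\alpha_1w)(1-\alpha_3w)=(1-\alpha_2w)^2$$

for all small $w$. Hence $\alpha_1=\alpha_2=\alpha_3$. If this nonzero common value is not one, the entry $x$ evolves by a scalar map of degree two. Repeating one write then gives degree $2^T$, a contradiction.

For the uniform rate, restrict $u$, $k$ and $e$ to the first three coordinates. The leading $3\times3$ corner is invariant and carries the same family with $n=9$. So $d_T\ge2^{\gamma T}$ with $\gamma=1/(540\cdot9^3)$. Lemma 2 and (3) give the claim. □

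**Entrywise decay.** Consider the writes $X\mapsto F^{(1,1,1)}(\Gamma\odot X)$ with $\Gamma_{ij}=\exp(-g_{ij}^2)$ and free controls $g_{ij}$. They are admissible on a small ball. Their Jacobians at zero, together with the gates, put all left multiplications by $I-(1-h)uu^\top$ in $G$, so there is one layer. The group also contains the $n$-dimensional diagonal torus. A two-sided group has tori of dimension at most $a+bK-1<n$, so $G=GL_n$. The Möbius write has degree two, and B.4 therefore forces case (b). □

# D The two extensions

Both proofs use an identity that recovers a map from its pullbacks. For the constant basis fields $v_j$, we have $f^*v_j=(f')^{-1}v_j$, and $f^*E=(f')^{-1}f$. Hence

$$f(x)=\big[\,f^*v_1(x)\ \ f^*v_2(x)\ \ \cdots\,\big]^{-1}f^*E(x). \tag{5}$$

## D.1 Proof of Proposition 5

For $\mathfrak g\subset\mathfrak{gl}(U)$, let $\mathfrak g^{(j)}$ be the space of homogeneous fields of degree $j+1$ whose Jacobians lie in $\mathfrak g$. We use the classification of Cartan (1909) and Kobayashi & Nagano (1964), as recalled by Fu & Hwang (2012). For an irreducible complex $\mathfrak g$, it states the following.

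- If $\mathfrak g^{(2)}\ne0$, then $\mathfrak g$ is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$ or the conformal symplectic algebra $\mathfrak{csp}$.
- If $\mathfrak g^{(2)}=0$ and $\mathfrak g^{(1)}\ne0$, then $\mathfrak g$ is the complexified isotropy algebra of an irreducible compact Hermitian symmetric space. The holomorphic fields of that space form $U\oplus\mathfrak g\oplus\mathfrak g^{(1)}$.

Lemmas 1, 2 and 5 and the definition of layers use only the scalar gate. As before, we may assume $\lambda^{540n^3}<2$. Each layer algebra contains the scalars, which leaves three cases.

**The case $\mathfrak g^{(2)}=0$.** Differentiation shows that all higher $\mathfrak g^{(j)}$ vanish. The local fields with Jacobians in $\mathfrak g$ are therefore $U\oplus\mathfrak g\oplus\mathfrak g^{(1)}$. Fibre maps preserve this space, by the flow argument of Lemma 4. If $\mathfrak g^{(1)}=0$, then $\psi_2\in\mathfrak g^{(1)}$ vanishes at every point and the fibre maps are affine.

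**The case $\mathfrak g=\mathfrak{gl}(U)$.** For $\dim U\ge2$, the fibre maps are projective by B.4. For $\dim U=1$, degrees multiply, and the first part of Lemma 5 gives the same conclusion. Projective maps preserve the holomorphic fields of projective space.

**The case $\mathfrak g=\mathfrak{csp}(U,\omega)$ with $\dim U\ge4$.** A fibre map multiplies $\omega$ by a function $\mu$. Closedness gives $d\mu\wedge\omega=0$, so $\mu$ is constant and $\psi$ is symplectic. If $\beta$ is the polarization of $\psi_2$, then $\omega(\beta(\cdot,\cdot),\cdot)$ is totally symmetric. A nonzero $\psi_2$ therefore has a vector $v_1$ with $\omega(\psi_2(v_1),v_1)\ne0$. Complete $v_1$ and $v_2=\psi_2(v_1)$ by a basis of their symplectic complement. In this basis $J$ preserves $\omega$ and $\Lambda_\epsilon$ multiplies it by $\epsilon^6$, which contradicts Lemma 5. The fibre maps are affine.

Each $\mathfrak L_i$ is finite-dimensional and contains the constants and $E$. The matrix of $f^*$ on $\mathfrak L_i$ is rational of bounded degree in the earlier blocks, again by Cramer's rule. Prefix products of these matrices, followed by (5), evaluate the layers one after another as in B.4. □

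## D.2 Proof of Proposition 6

Consider sequences of tokens with invertible gates in the interior of their range. For such a sequence, with composite map $f$, let $\mathfrak L(f)$ be the span of the fields $(f')^{-1}\partial f$ on $\mathcal B$. Here $\partial$ ranges over derivatives in the controls and gates.

We have $\dim\mathfrak L(f)\le s$. Otherwise, evaluating $f$ at finitely many states would be locally injective on an $(s+1)$-dimensional submanifold of parameters. The continuous summary would then be injective there too, contradicting invariance of domain.

The chain rule gives

$$\mathfrak L(f_2\circ f_1)=\mathfrak L(f_1)+f_1^*\mathfrak L(f_2),$$

and pullback is injective on analytic fields. Choose $f_0$ so that $\mathfrak L=\mathfrak L(f_0)$ has the largest dimension. Applying the chain rule to $f\circ f_0$ gives $f_0^*\mathfrak L(f)\subset\mathfrak L$ for every $f$. Taking $f=f_0$ gives $f_0^*\mathfrak L=\mathfrak L$, so $\mathfrak L(f)\subset\mathfrak L$ for every $f$. Applying it to $f_0\circ f$ now gives $f^*\mathfrak L=\mathfrak L$. By continuity this also holds for the gates $\rho I$ with $0<\rho\le1$. Thus the writes and these scalars separately preserve $\mathfrak L$.

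The lowest Taylor term of a field in $\mathfrak L$ is a limit of its rescalings, so it lies in $\mathfrak L$. Subtracting it and repeating shows that $\mathfrak L$ is spanned by finitely many homogeneous polynomial fields. In particular, all nonzero scalars preserve it. Differentiating the scale of a gate shows $E\in\mathfrak L$. The limit $\epsilon^{-1}F_{c(\epsilon)}(\epsilon X)\to X+B$ shows that translation by $B$ preserves $\mathfrak L$. Hence $E+B\in\mathfrak L$, and $\mathfrak L$ contains all constant fields.

By (5), every composition of regular tokens is rational, with degree bounded independently of its length. So $\lambda=1$. The structural part of B.4 used (W3) only for rationality and bounded degree, and it now shows that the writes form a stack. □
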